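\documentclass[graybox]{svmult}

\usepackage{amsmath}
\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title*{Identifiability of evolutionary histories from a single transition of a Wright-Fisher diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Identifiability of Wright-Fisher histories}
\institute{}
\maketitle

\abstract{In this paper we prove that the joint law of a Wright-Fisher diffusion at two times determines both the elapsed time and the whole time-dependent drift in between. We assume that the drift is polynomial in the allele frequency and of bounded variation in time, and that the initial law has infinite support. This allows mutation, diploid selection and population size to vary simultaneously, with jumps. If the initial law has a density bounded below on an interval, we also obtain a stability estimate. It shows that, on bounded classes of histories with selection, the minimax error from $R$ independent, exactly observed pairs lies between two negative powers of $\log R$. Finally, we extend the uniqueness result to Lipschitz histories of selection and pairwise interaction in the coupled Wright-Fisher diffusion, with known duration and known constant mutation rates.}

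\section{Introduction}\label{sec:intro}
Ancient DNA, viral surveillance and evolution experiments record allele frequencies at a few, often distant, times. Between two records the population may have gone through a bottleneck, and selection may have started, stopped or changed sign. Before estimating such a history, one needs to know whether the likelihood can tell different histories apart.

We study this question for the Wright-Fisher diffusion
\begin{equation}\label{eq:WF}
dX_t=\gamma(t,X_t)\,dt+\sqrt{X_t(1-X_t)}\,dB_t,\qquad t\in[0,T],\quad X_0\sim\mu,
\end{equation}
observed only at times $0$ and $T$. The main example is
\[
\gamma(t,x)=\tfrac12\bigl(\theta_a(t)(1-x)-\theta_A(t)x\bigr)+x(1-x)\eta(t,x),
\]
where $\theta_a,\theta_A\ge0$ are mutation rates and the polynomial $\eta(t,\cdot)$ describes selection. It has degree $0$ for haploid and degree $1$ for diploid selection. A variable population size is reduced to (\ref{eq:WF}) by a time change, so $T$ is unknown as well. We call $h=(T,\gamma)$ the \emph{history}.

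The usual approximations suggest that little of $h$ can be recovered. Under haploid selection alone, the deterministic equation $\dot x=\eta(t)x(1-x)$ retains only $\int_0^T\eta$. In the branching approximation $dX_t=\eta(t)X_tdt+\sqrt{X_t}\,dB_t$, the transition law depends on $\eta$ through two numbers. We show that the Wright-Fisher diffusion loses nothing: if $\gamma$ is polynomial in $x$ and of bounded variation in $t$, and $\mu$ has infinite support, then the law of $(X_0,X_T)$ determines $h$. No smallness, continuity or parametric form in time is required.

Our starting point is the work of Garc\'ia-Pareja and Nobile \cite{GN}, who use exact simulation \cite{JS,GHK} and the method of \cite{BPR} to estimate the likelihood of constant selection parameters without bias. Their convergence result assumes that the likelihood has a unique maximizer, and identifiability is not studied there. For other inference methods for time series see \cite{SES,SJKS}, for time-varying selection see \cite{MT}, and for continuous observation see \cite{Je}.

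The closest identifiability results in population genetics concern the neutral frequency spectrum at one time, under infinite-sites mutation. Myers, Fefferman and Patterson \cite{MFP} showed that it does not determine the history of population size. Bhaskar and Song \cite{BS} restored uniqueness for families in which differences of histories have boundedly many sign changes, and Terhorst and Song \cite{TS} proved logarithmic minimax lower bounds. We use different data, namely two times and recurrent mutation. In return, the history between the two times is identified with no restriction on sign changes and in the presence of unknown selection.

Analytically, ours is an initial-to-final-state inverse problem. Caro and Ruiz \cite{CR} solved such a problem for rapidly decaying Schr\"odinger potentials on $\mathbb{R}^n$, $n\ge2$; see \cite{CZ} for stability and \cite{AAC} for the heat operator. The method of \cite{CR} relies on a continuum of exponential solutions. Here the state space is a compact interval and the spectrum is discrete, and we are not aware of an earlier uniqueness result of this kind for (\ref{eq:WF}).

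The mechanism is as follows. The spectrum at one time records a Laplace transform at the eigenvalues $n(n-1)/2$, which are too sparse to determine it \cite{MFP}. Two times give access to the \emph{gaps} between eigenvalues, which grow only linearly. We extract this information from the zeros of a sequence of polynomials determined by the transition law. Their power sums are nonlinear Laplace transforms of the history, and the main work is to invert them. Passing from spectral data to a Laplace amplitude is an idea we take from Simon's inverse spectral theory \cite{Si}.

Section \ref{sec:approach} states the main results and sets up the notation, and Section \ref{sec:recovery} contains their proofs. Section \ref{sec:stat} gives consequences for estimation, Section \ref{sec:coupled} treats several interacting loci, and Section \ref{sec:conc} concludes.

\section{Identification approach}\label{sec:approach}
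For a function of time, let $\|f\|_{\BV}=\sup|f|+\operatorname{Var}f$. The norm of a polynomial with time-dependent coefficients is the sum of the norms of its coefficients. Fix an integer $d\ge1$ and $S,H>0$. We use the following assumptions.
\begin{itemize}
\item[1.] $0<T\le S$, and $\gamma(t,\cdot)$ is a real polynomial of degree at most $d$ with $\gamma(t,0)\ge0\ge\gamma(t,1)$.
\item[2.] $\|\gamma\|_{\BV}\le H$.
\item[3.] On some interval, $\mu$ dominates a positive multiple of Lebesgue measure.
\end{itemize}
Let $\cH$ be the set of histories satisfying 1 and 2. For these, (\ref{eq:WF}) has a unique $[0,1]$-valued solution, and we write $Pf(x)=\mathbb{E}[f(X_T)\mid X_0=x]$. Objects attached to a second history carry a tilde.

\begin{theorem}\label{th:id}
Let $h,\tilde h\in\cH$ and let $\mu$ have infinite support. If $(X_0,X_T)$ and $(\tilde X_0,\tilde X_{\tilde T})$ have the same law, then $T=\tilde T$ and $\gamma(t,\cdot)=\tilde\gamma(t,\cdot)$ for almost every $t$.
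\end{theorem}

Since $d,S,H$ are arbitrary, they need not be known. For the quantitative version, start both processes from $\mu$ and set
\begin{gather*}
\ell(h,\tilde h)=|T-\tilde T|+\|\gamma-\tilde\gamma\|_{L^2(0,T\wedge\tilde T)},\\
D_m=\max_{0\le j,k\le m}\bigl|\mathbb{E}[X_0^jX_T^k]-\mathbb{E}[\tilde X_0^j\tilde X_{\tilde T}^k]\bigr|.
\end{gather*}
The moments in $D_m$ are those observable by sampling $m$ individuals at each time.

\begin{theorem}\label{th:stab}
Under assumption 3 there are $C,c>0$, depending only on $d,S,H,\mu$, such that for all $h,\tilde h\in\cH$ and $m\ge1$,
\begin{equation}\label{eq:stab1}
\ell(h,\tilde h)\le Cm^{-c}+C^mD_m.
\end{equation}
If $T=\tilde T$, then moreover
\begin{equation}\label{eq:stab2}
\|\gamma-\tilde\gamma\|_{L^2}\le Cm^{-c}\|\gamma-\tilde\gamma\|_{\BV}+C^mD_m.
\end{equation}
\end{theorem}

Theorem \ref{th:id} separates demography from selection. With time $g\in[0,G]$ in generations, consider
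\[
dX_g=\bigl[u_a(1-X_g)-u_AX_g+X_g(1-X_g)\varsigma(g,X_g)\bigr]dg+\sqrt{X_g(1-X_g)/N_e(g)}\,dB_g .
\]

\begin{corollary}
Let $N_e$ and the coefficients of the polynomial $\varsigma$ have bounded variation, with $\inf N_e>0$. Suppose that $u_a,u_A\ge0$ are constants with known positive sum, and that $\mu$ has infinite support. Then the law of $(X_0,X_G)$ determines $G,u_a,u_A$ and, almost everywhere, $N_e$ and $\varsigma$.
\end{corollary}

\begin{proof}
The time change $t=\int_0^g N_e^{-1}$ gives (\ref{eq:WF}) with $\gamma(t,0)-\gamma(t,1)=(u_a+u_A)N_e$. Theorem \ref{th:id} thus determines $N_e$ as a function of $t$. This gives $g=\int_0^tN_e$ and the drift per generation $\gamma/N_e$.
\end{proof}

We now write the backward equation in suitable coordinates. Put $s=T-t$, $y=2x-1=(w+w^{-1})/2$ and $\cD=w\partial_w$. Since $\cD=\frac12(w-w^{-1})\partial_y$ and $\cD^2=(y^2-1)\partial_y^2+y\partial_y$, the generator of (\ref{eq:WF}) is
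\begin{equation}\label{eq:L}
\cL^\circ=-\tfrac12\cD^2+\beta\cD+v,\qquad \beta=\frac{b(s,y)}{w-w^{-1}},
\end{equation}
with $b=4\gamma(T-s,\cdot)+y$ and $v=0$. We set $b=0$ for $T<s\le S$. The potential $v$ will be needed in Section \ref{sec:coupled}.

More generally, let $a=(b,v)$ be any pair of polynomials in $y$ of degree at most $d$, with complex coefficients in $\BV[0,S]$. We enlarge $H$ so that the pairs coming from $\cH$ satisfy $\|a\|_{\BV}\le H$, and prove Lemmas \ref{lem:prop}--\ref{lem:match} uniformly for $\|a\|_{\BV}\le2H$. The reason is Cauchy's estimate: if $\Psi$ is holomorphic on the larger ball, then on the smaller one
\begin{equation}\label{eq:cauchy}
\|\Psi(a)-\Psi(\tilde a)\|\le H^{-1}\|a-\tilde a\|_{\BV}\,\sup\|\Psi\|.
\end{equation}

For a Laurent series $f=\sum_kf_kw^k$ we also write $[f]_k=f_k$, and we use the algebra norms $|f|_r=\sum_k|f_k|r^k$, $r\ge2$. The projections on the indicated powers are $\Pi_{\ge n}$ and $\Pi_{<n}$. Constants $C$ may change from line to line and depend on $d,S,H$ and the radii in use. Expanding in $|w|>1$ gives $\beta=\sum_{k<d}\beta_kw^k$, with $\sup_k\|\beta_k\|_{\BV}\le C$. We note that
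\begin{equation}\label{eq:inj}
b\mapsto(\beta_{-1},\dots,\beta_{-d-1})\quad\text{is linear and injective.}
\end{equation}
Indeed, $\beta_{k-1}=\beta_{k+1}$ for $k<-d$. So if these $d+1$ coefficients vanish, $\beta$ is a polynomial in $w$, and $\beta(1/w)=-\beta(w)$ forces $\beta=0$.

We represent an entire function $u$ of $x$ by the power series $U$ such that $u=U+\check U$, where $\check U(w)=U(1/w)$. This is its Chebyshev expansion. Then $\cL^\circ u$ is represented by $\cL U=\Pi'\cL^\circ(U+\check U)$, where $\Pi'$ keeps the positive powers and half of the constant term. Hence
\begin{equation}\label{eq:K}
\cL=\cL^\circ+\cK,\qquad |\cK U|_r\le C|U|_2 .
\end{equation}
The bound holds because $\cK U=(\Pi'-1)\cL^\circ U+\Pi'\cL^\circ\check U$ has no powers above $d$, and its coefficients are bounded by $C\sum_k(1+k)|U_k|$.

\begin{lemma}\label{lem:prop}
The equation $\partial_sU=\cL U$ has a solution operator $\cU(s)$, $0\le s\le S$, which is holomorphic in $a$ and satisfies $|\cU(s)U|_r\le C|U|_r$ for every $r\ge2$. If $a$ comes from a history, then $\cU(T)$ represents $P$ on polynomials and $\cU(S)=e^{-(S-T)\cD^2/2}\cU(T)$.
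\end{lemma}

\begin{proof}
On power series, $(\cL+\frac12\cD^2)e^{-\tau\cD^2/2}$ has norm at most $C\tau^{-1/2}$ for $\tau\le S$. The $j$th term of the Duhamel series around $e^{-s\cD^2/2}$ is therefore bounded by $C^j/\Gamma(1+j/2)$, and it is polynomial in $a$. This proves the first claim. For polynomial initial data the solution is bounded in every $|\cdot|_r$. It\^o's formula can then be applied term by term, and shows that $u(T-t,X_t)$ is a martingale. Finally, $\cL=-\frac12\cD^2$ on $(T,S]$.
\end{proof}

From now on we identify $P$ with $\cU(T)$.

\section{Recovery of the history}\label{sec:recovery}

\subsection{Polynomials determined by the transition law}
We first show that a solution is controlled by its high modes at time $0$ and its low modes at time $S$. It is essential that $C_0$ below does not depend on $r$.

\begin{lemma}\label{lem:bvp}
There are $C_0\ge1$ and $r_0$, depending only on $d,S,H$, with the following property. Let $r\ge r_0$ and $n\ge n_0(r)$. Let $U(s)$ be a power series with absolutely continuous coefficients, bounded in $|\cdot|_{r'}$ for some $r'>r$, and let $F=\partial_sU-\cL U$. Then
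\begin{multline*}
\sup_s e^{n^2s/2}|U(s)|_r\le Ce^{C_0n}\Bigl(|\Pi_{\ge n}U(0)|_r+e^{n^2S/2}|\Pi_{<n}U(S)|_r\\
+\int_0^Se^{n^2s/2}|F(s)|_r\,ds\Bigr).
\end{multline*}
\end{lemma}

\begin{proof}
Put $\beta_+=\Pi_{\ge0}\beta$ and $\beta_-=\Pi_{<0}\beta$. Let $\chi=\sum_{0\le k<d}\chi_kw^k$ solve $\partial_s\chi=n(\beta_+-\cD\chi)$ with $\chi(0)=0$. Then $|\chi_0|\le nS\sup|\beta_0|$, and $|\chi_k|\le\sup|\beta_k|$ for $k\ge1$. The power series $V=e^{n(n-1)s/2-\chi}U$ satisfies
\[
V_k'+g_kV_k=G_k,\qquad g_k=\tfrac12(k^2-n^2+n),\qquad G=\mathcal{B}V+e^{n(n-1)s/2-\chi}F,
\]
where
\[
\mathcal{B}=(\beta_+-\cD\chi)(\cD-n)+\beta_-\cD+\bigl(v+\beta\cD\chi-\tfrac12(\cD\chi)^2-\tfrac12\cD^2\chi\bigr)+e^{-\chi}\cK e^{\chi}.
\]
The last two terms are bounded uniformly in $n$, since $\chi_0$ cancels. For $n\ge3$ and $k\ge0$ we have $6|g_k|\ge n(1+|k-n|)\ge k$. Therefore
\[
|\mathcal{B}V|_r\le\bigl(C/n+6|\beta_-|_r\bigr)\sum_kr^k|g_k||V_k|\le\tfrac14\sum_kr^k|g_k||V_k|,
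\]
if first $r$ and then $n$ is large, because $|\beta_-|_r\le\sup_k|\beta_k|/(r-1)$.

For $k\ge n$ we have $g_k>0$, and we integrate forward from $s_k=0$. For $k<n$ we have $g_k<0$, and we integrate backward from $s_k=S$. In both cases
\[
\sup|V_k|+|g_k|\int_0^S|V_k|\le2|V_k(s_k)|+2\int_0^S|G_k|.
\]
We multiply by $r^k$, sum, and absorb the contribution of $\mathcal{B}V$, which is finite since $r'>r$. Multiplication by $e^{-\chi}$ does not lower powers, so $\Pi_{<n}V(S)$ depends only on $\Pi_{<n}U(S)$. Also $V(0)=U(0)$. Returning to $U$ costs at most a factor $C\exp(nS/2+2\sup|\chi_0|)$.
\end{proof}

In particular, $\Pi_{<n}\cU(S)$ is injective, hence invertible, on polynomials of degree less than $n$. So for $n\ge n_0$ there is a unique monic polynomial $Q_n(w)$ of degree $n$ with
\begin{equation}\label{eq:Q}
\Pi_{<n}\cU(S)Q_n=0 .
\end{equation}
It is holomorphic in $a$, and $|Q_n|_r\le C^n$. For a history, (\ref{eq:Q}) is equivalent to $\Pi_{<n}PQ_n=0$, so $Q_n$ is determined by $P$ without knowledge of $T$. Our data are the power sums $\sigma_l(n)$, $1\le l\le d+1$, of the zeros of $Q_n$. They satisfy
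\begin{equation}\label{eq:sigma}
\cD\log(w^{-n}Q_n)=\sum_{l\ge1}\sigma_l(n)w^{-l}\qquad\text{near }w=\infty.
\end{equation}

\subsection{Continuation in the degree}
Next we extend $\sigma_l(n)$ to complex $n$, up to errors with an arbitrarily fast exponential rate. Substituting $w^z\exp(\psi-z^2s/2)$ into $\partial_s-\cL^\circ$ gives a Burgers equation for $q=\cD\psi$. We truncate it, and look for $q(z,s)=\sum_{0<|k|\le N}q_kw^k$ such that
\begin{equation}\label{eq:burg}
\begin{gathered}
\partial_sq_k+k(z+k/2)q_k=k\bigl[z\beta+v+\beta q-\tfrac12q^2\bigr]_k,\\
q_k(z,0)=0\ \ (k>0),\qquad q_k(z,S)=0\ \ (k<0).
\end{gathered}
\end{equation}
Let $\rho\ge2$, $r=2\rho$ and $\omega_k=2^k+(2\rho^2)^k$. We use the algebra norm $\|f\|_*=\sum_k\omega_k\sup|f_k|$, with the supremum over $\re z\ge N$ and $s\in[0,S]$. Note that
\begin{equation}\label{eq:tail}
r^k\le\rho^{-|k|}\omega_k .
\end{equation}

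\begin{lemma}\label{lem:burg}
For $N\ge N_0(\rho)$, problem (\ref{eq:burg}) has a solution $q^N$ on $\re z\ge N$ with $\|q^N\|_*\le C$. It is holomorphic in $a$, and in $z$ for $\re z>N$. Moreover, $|q^{N+1}-q^N|_r\le C\rho^{-N}$ for $\re z\ge N+1$.
\end{lemma}

\begin{proof}
Let $\mathcal{J}f$ solve the linear problem obtained by replacing the bracket in (\ref{eq:burg}) by $f_k$. Thus
\[
[\mathcal{J}f]_k(s)=k\int_{s_k}^se^{-k(z+k/2)(s-\tau)}f_k(\tau)\,d\tau,
\]
with $s_k=0$ for $k>0$ and $s_k=S$ for $k<0$. Since $\re(z+k/2)\ge N/2$, we have $\sup|[\mathcal{J}f]_k|\le2N^{-1}\sup|f_k|$. Integration by parts and $|z|\le2|z+k/2|$ give $\sup|[\mathcal{J}(z\beta)]_k|\le4\|\beta_k\|_{\BV}$, so $\|\mathcal{J}(z\beta)\|_*\le C_1$ uniformly in $N$.

For large $N$, the map $q\mapsto\mathcal{J}(z\beta+v+\beta q-\frac12q^2)$ is therefore a $\frac12$-contraction of the ball $\|q\|_*\le C_1+1$. Its iterates from $0$ are holomorphic and converge uniformly to a solution. On this ball the map also contracts the norm with weights $r^k$. By (\ref{eq:tail}), deleting the modes $\pm(N+1)$ changes $q^{N+1}$ by $O(\rho^{-N})$ in that norm, and gives a fixed point at level $N$ up to $O(\rho^{-N})$. The last claim follows.
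\end{proof}

\begin{lemma}\label{lem:match}
If $\rho$ is large enough in terms of $d,S,H$, then for $n\ge N\ge N_0(\rho)$ and $1\le l\le d+1$,
\[
|\sigma_l(n)-q^N_{-l}(n,0)|\le C\rho^{-N/2},\qquad \log\bigl|[\cU(S)Q_n]_n\bigr|=-\tfrac12n^2S+O(n).
\]
The top $d+2$ coefficients of $Q_n$ are bounded uniformly in $n$.
\end{lemma}

\begin{proof}
By telescoping the last bound of Lemma \ref{lem:burg}, we may assume $N=n$. Let $q=q^n(n,\cdot)$ and $f=n\beta+v+\beta q-\frac12q^2$, and define
\[
\psi=\int_0^sf_0+\sum_{k\ne0}\frac{q_k}{k}w^k,\qquad Z=w^ne^{\psi-n^2s/2}.
\]
After enlarging $C_0$, independently of $\rho$, we have $|\psi_0|\le C_0n+C$. With $z_n(s)=r^ne^{C_0n-n^2s/2}$, this gives $|Z|_r\le Cz_n$ and $|Z|_2\le C\rho^{-n}z_n$. By (\ref{eq:burg}),
\[
(\partial_s-\cL^\circ)Z=-Z\sum_{|k|>n}f_kw^k,
\]
whose norm $|\cdot|_r$ is at most $Cn\rho^{-n}z_n$ by (\ref{eq:tail}). For $U=\Pi_{\ge0}Z$ we have
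\[
\partial_sU-\cL U=\Pi_{\ge0}\bigl\{(\partial_s-\cL^\circ)Z+\cL^\circ\Pi_{<0}Z-\cK U\bigr\}.
\]
The last two terms have norm at most $C|Z|_2$, by $r\ge4$ and (\ref{eq:K}).

Now $\psi(0)$ has only negative powers, so $U(0)$ is monic of degree $n$. Also $\psi(S)$ has no negative powers, so $\Pi_{<n}U(S)=0$. Lemma \ref{lem:bvp} thus applies to $U-\cU(\cdot)Q_n$ with vanishing boundary terms. If $r\ge r_0$ and $\rho\ge e^{6C_0}$, it gives
\[
\sup_se^{n^2s/2}|U(s)-\cU(s)Q_n|_r\le Cne^{2C_0n}\rho^{-n}r^n\le C\rho^{-n/2}r^n .
\]

At $s=0$, the coefficients of $w^{-1},\dots,w^{-d-1}$ in $w^{-n}Q_n$ are therefore within $C\rho^{-n/2}$ of those of $e^{\psi(0)}$, which are bounded. By (\ref{eq:sigma}), $\sigma_l(n)$ and $q_{-l}(n,0)$ are the same fixed polynomial in these two sets of coefficients. This proves the first and last claims. At $s=S$ we get $e^{n^2S/2}[\cU(S)Q_n]_n=e^{\psi_0(S)}+O(e^{-3C_0n})$, which proves the second.
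\end{proof}

\subsection{A moment problem}
The half-planes in Lemma \ref{lem:burg} recede as the accuracy improves, so we do not have a single analytic function interpolating the data. The next lemma shows that the values at the integers nevertheless control the whole family.

\begin{lemma}\label{lem:mom}
For each $A\ge1$ there are $\rho_0,\Lambda,C$, depending only on $A$, with the following property. Let $\rho\ge\rho_0$, $N\ge1$ and $n\ge e^{\Lambda N}$. Suppose that, for every integer $M\ge N$, the function $F_M$ is holomorphic on $\re z>M$ and
\begin{itemize}
\item[i)] $|zF_M(z)|\le K$;
\item[ii)] $|z(F_{M+1}-F_M)(z)|\le K\rho^{-M}$ for $\re z>M+1$;
\item[iii)] $|F_M(j)|\le K\rho^{-M/2}+\varepsilon$ for the integers $M<j\le n$.
\end{itemize}
Then
\[
\sup_{\xi\ge2N}\|F_N(\xi+i\,\cdot)\|_{L^2(\mathbb{R})}\le CKe^{-AN}+C4^n\varepsilon .
\]
\end{lemma}

\begin{proof}
By i) and the Paley-Wiener theorem, $F_M(z)=\int_0^\infty e^{-z\tau}g_M(\tau)d\tau$ with $\|e^{-M\tau}g_M\|_{L^2}\le K$. Likewise, ii) gives
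\begin{equation}\label{eq:gdiff}
\|e^{-(M+1)\tau}(g_{M+1}-g_M)\|_{L^2}\le K\rho^{-M}.
\end{equation}
By Plancherel's theorem the supremum is attained at $\xi=2N$. By i), the range $|\operatorname{Im}z|>e^{2AN}$ contributes at most $CKe^{-AN}$. It therefore suffices to prove
\begin{equation}\label{eq:point}
|F_N(z)|\le CKe^{-2AN}+3^n\varepsilon\qquad\text{for }\re z=2N,\ |\operatorname{Im}z|\le e^{2AN}.
\end{equation}

Put $u_0=e^{-2A}/2$, $\tau_0=6/u_0$, $\Lambda=2\tau_0+8A$ and $M=\lfloor u_0n/2\rfloor$. Then $M\ge u_0n/4\ge N$. On $[0,1]$, let $\varphi(u)$ be $u^z$ times the piecewise linear cutoff that equals $0$ for $u\le u_0$ and $1$ for $u\ge2u_0$. Then $|\varphi|\le1$, and $\varphi$ has Lipschitz constant at most $Ce^{2AN}$. Its Bernstein polynomial
\[
p(u)=\sum_j\varphi(j/n)\binom nju^j(1-u)^{n-j}=\sum_{u_0n\le j\le n}c_ju^j
\]
satisfies $|p|\le1$, $|p-\varphi|\le Ce^{2AN}n^{-1/2}$ and $\sum|c_j|\le3^n$. Evaluate $\varphi$ and $p$ at $e^{-\tau}$, and note that $\varphi$ vanishes for $\tau\ge\tau_0$. Then
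\begin{multline*}
F_N(z)=\int_0^\infty g_N(e^{-z\tau}-\varphi)+\int_0^{\tau_0}g_N(\varphi-p)+\int_0^{\tau_0}(g_N-g_M)p\\
-\int_{\tau_0}^\infty g_Mp+\sum_jc_jF_M(j).
\end{multline*}

We bound the integrals by the Cauchy-Schwarz inequality. The first integrand vanishes for $\tau\le2A$, so the first term is at most $Ke^{-2AN}$. The second is at most $CKe^{(\tau_0+2A)N}n^{-1/2}\le CKe^{-2AN}$. By telescoping (\ref{eq:gdiff}), the third obeys the same bound if $\rho\ge e^{\tau_0+2A}$. The fourth is at most $K3^ne^{-u_0n\tau_0/2}\le Ke^{-n}$. By iii), the sum is at most $Ke^{-n}+3^n\varepsilon$ if $\rho^{u_0/8}\ge3e$. This proves (\ref{eq:point}).
\end{proof}

\subsection{Inversion of the nonlinear transform}
We set $A=2(d+1)S+1$ and fix $\rho$ so that Lemmas \ref{lem:match} and \ref{lem:mom} apply. All constants now depend only on $d,S,H$. We write $\delta b=b-\tilde b$, and similarly for other quantities.

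\begin{proposition}\label{prop:key}
Let $\|a\|_{\BV},\|\tilde a\|_{\BV}\le H$, $N\ge N_0$, $n\ge e^{\Lambda N}$ and $\kappa=2(d+1)N$. Let $\varepsilon$ be the maximum of $|\delta\sigma_l(j)|$ over $l\le d+1$ and $N_0\le j\le n$. Then, with norms in $L^2(0,S)$,
\[
\|e^{-\kappa s}\delta b\|\le CN^{-1/2}\|e^{-\kappa s}\delta v\|+C\|\delta a\|_{\BV}\,e^{-\kappa S-N}+C4^n\varepsilon .
\]
\end{proposition}

\begin{proof}
Let $F_{M,l}(z)=\delta q^M_{-l}(z,0)/z$. We apply (\ref{eq:cauchy}) to $q^M_{-l}$, to $q^{M+1}_{-l}-q^M_{-l}$ and to $q^M_{-l}(j,0)-\sigma_l(j)$. By Lemmas \ref{lem:burg} and \ref{lem:match}, the hypotheses of Lemma \ref{lem:mom} hold with $K=C\|\delta a\|_{\BV}$. Hence
\begin{equation}\label{eq:Phi}
\Phi:=\sum_{l=1}^{d+1}\sup_{\xi\ge2N}\|F_{N,l}(\xi+i\,\cdot)\|_{L^2}\le C\|\delta a\|_{\BV}\,e^{-\kappa S-N}+C4^n\varepsilon .
\end{equation}

Fix $l\le d+1$ and take $z=\xi+i\zeta$ with $\xi=\kappa/l\ge2N$. Let $q=q^N$ and $p=e^{-\kappa s}\delta q/z$. Subtracting the two equations (\ref{eq:burg}) gives
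\begin{equation}\label{eq:p}
\partial_sp_k+(\nu_k+ik\zeta)p_k=k\Bigl[e^{-\kappa s}\delta\beta+e^{-\kappa s}\frac{\delta v+q\,\delta\beta}{z}+\hat\beta p\Bigr]_k,
\end{equation}
where $\nu_k=(k+l)\xi+k^2/2$ and $\hat\beta=\tilde\beta-(q+\tilde q)/2$. Note that $\|\hat\beta\|_*\le C$, and that $\hat\beta_0=\tilde\beta_0$ does not depend on $z$. Let $\|\cdot\|_\circ$ be the $L^2$ norm in $(\zeta,s)\in\mathbb{R}\times[0,S]$, and put
\[
\mathcal{E}=\|e^{-\kappa s}\delta b\|+\|e^{-\kappa s}\delta v\|,\qquad Y=\sum_{k\ne-l}r^k\|p_k\|_\circ .
\]
Each $\|p_k\|_\circ$ is finite because $|p_k|\le C/|z|$. The second term in the bracket of (\ref{eq:p}) has norm $\sum_kr^k\|[\,\cdot\,]_k\|_\circ\le C\xi^{-1/2}\mathcal{E}$, since $\int|z|^{-2}d\zeta=\pi/\xi$.

Consider first $k\ne-l$. For large $N$, the number $\nu_k$ has the sign of $k+l$, and $|\nu_k|\ge|k|\xi/(4l)$. This is clear for $k>-l$. For $-2l<k<-l$ it follows from $-\nu_k\ge\xi-2l^2$, and for $k\le-2l$ from $k^2/2\le|k|\xi/4$. If $k<-l$, we integrate (\ref{eq:p}) backward from $p_k(S)=0$. If $k>-l$, we integrate forward from $p_k(0)$, which is $0$ for $k>0$ and $F_{N,|k|}(z)$ for $k<0$.

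By Young's inequality, a forcing $kf$ contributes at most $C\xi^{-1}\|f\|_\circ$ to $\|p_k\|_\circ$. The forcing $ke^{-\kappa s}\delta\beta_k$ does not depend on $\zeta$, so its contribution is a Fourier integral in $\zeta$. By Plancherel's theorem, the squared norm of this contribution is at most $\pi|k/\nu_k|\,\|e^{-\kappa s}\delta\beta_k\|^2$. Summing over $k$ yields
\begin{equation}\label{eq:Y}
Y\le C\xi^{-1/2}\mathcal{E}+C\xi^{-1}\bigl(Y+\|p_{-l}\|_\circ\bigr)+C\Phi .
\end{equation}

For $k=-l$ we use the integrating factor $J(s)=\exp\int_0^s(l^2/2+l\tilde\beta_0)$. Both $J$ and $1/J$ are bounded and independent of $z$, and
\begin{equation}\label{eq:res}
e^{-il\zeta s}J(s)p_{-l}(z,s)=F_{N,l}(z)-l\int_0^se^{-il\zeta\tau}J\,\bigl(e^{-\kappa\tau}\delta\beta_{-l}+\Xi\bigr)d\tau,
\end{equation}
where $\|\Xi\|_\circ\le C(\xi^{-1/2}\mathcal{E}+Y)$. Plancherel's theorem gives $\|p_{-l}\|_\circ\le C(\Phi+\mathcal{E}+Y)$. For large $N$, (\ref{eq:Y}) then implies $Y\le C(\xi^{-1/2}\mathcal{E}+\Phi)$.

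At $s=S$ the left side of (\ref{eq:res}) vanishes. A last application of Plancherel's theorem gives
\[
\|e^{-\kappa s}\delta\beta_{-l}\|\le C(N^{-1/2}\mathcal{E}+\Phi).
\]
We sum over $l$, use (\ref{eq:inj}), and absorb $N^{-1/2}\|e^{-\kappa s}\delta b\|$ by enlarging $N_0$. The claim follows from (\ref{eq:Phi}).
\end{proof}

\subsection{Uniqueness and stability}
We can now prove the two main theorems. In both proofs $v=\tilde v=0$. By Lemmas \ref{lem:prop} and \ref{lem:match}, the number $\lambda_n=[PQ_n]_n$ satisfies
\begin{equation}\label{eq:T}
\log|\lambda_n|=-\tfrac12n^2T+O(n).
\end{equation}

\medskip\noindent\emph{Proof of Theorem \ref{th:id}.}
For a polynomial $f$, the entire functions $Pf$ and $\tilde Pf$ agree on the support of $\mu$, which has an accumulation point. Hence $P=\tilde P$ on polynomials, and $Q_n=\tilde Q_n$. Now (\ref{eq:T}) gives $T=\tilde T$. Proposition \ref{prop:key} with $\varepsilon=0$ gives $\|\delta b\|_{L^2}\le Ce^{-N}$ for all large $N$, so $\delta b=0$. \qed

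\medskip\noindent\emph{Proof of Theorem \ref{th:stab}.}
Constants may now depend on $\mu$, and we may assume that $m$ is large. Let $\Delta=\|\delta\gamma\|_{\BV}$ if $T=\tilde T$, and $\Delta=1$ otherwise, so that $\|\delta a\|_{\BV}\le C\Delta$. For $n\le m$, put $\varepsilon_n=\max_{j,k\le n}|[\delta P\,w^k]_j|$.

We first bound $\varepsilon_n$. By assumption 3 there is $K\ge1$ such that, for every polynomial $f$ of degree at most $m$, the $\ell^1$ norms of its monomial and Chebyshev coefficients are at most $K^m\|f\|_{L^2(\mu)}$. This follows by expanding $f$ in the Legendre polynomials of the interval. Let $k\le n$, let $g$ be the function represented by $\delta P\,w^k$, and let $g_m$ be its Chebyshev truncation at degree $m$. Lemma \ref{lem:prop} with radius $eK$, together with (\ref{eq:cauchy}) when $T=\tilde T$, gives $\sup_{[0,1]}|g-g_m|\le C\Delta(eK)^{n-m}$. By the definition of $D_m$, we also have $|\int gg_m\,d\mu|\le C^mD_m\|g_m\|_{L^2(\mu)}$. Thus $\|g_m\|_{L^2(\mu)}\le C^mD_m+C\Delta(eK)^{n-m}$, and
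\begin{equation}\label{eq:eps}
\varepsilon_n\le C^mD_m+\Delta\,C^ne^{-m}.
\end{equation}

For $N_0\le j\le n$, the polynomial $\delta Q_j$ has degree less than $j$, and $\Pi_{<j}P\,\delta Q_j=-\Pi_{<j}\,\delta P\,\tilde Q_j$. Lemma \ref{lem:bvp} gives $|\delta Q_j|_r\le e^{Cn^2}\varepsilon_n$. The same bound follows for $|\delta\sigma_l(j)|$ by Lemma \ref{lem:match}, and for $|\tilde\lambda_n/\lambda_n-1|$ by (\ref{eq:T}). Proposition \ref{prop:key} with $N=\lfloor\Lambda^{-1}\log n\rfloor$, and (\ref{eq:T}), now yield
\[
\|\delta b\|_{L^2}\le C\Delta n^{-1/\Lambda}+e^{Cn^2}\varepsilon_n,\qquad|T-\tilde T|\le C/n+e^{Cn^2}\varepsilon_n .
\]
For the second bound, note that either $|\tilde\lambda_n/\lambda_n-1|\le\frac12$ or the last term exceeds $S$. Take $n=\lfloor c_1\sqrt m\rfloor$ with $c_1$ small. Then (\ref{eq:eps}) gives $e^{Cn^2}\varepsilon_n\le C^mD_m+\Delta e^{-m/2}$, which proves (\ref{eq:stab2}).

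If $T\ne\tilde T$, then $\delta b$ compares the two drifts after a shift by $|T-\tilde T|$. By assumption 2, this shift costs at most $C|T-\tilde T|^{1/2}\le C(n^{-1/2}+n^{1/2}|T-\tilde T|)$ in $L^2$. This proves (\ref{eq:stab1}). \qed

\section{Consequences for estimation}\label{sec:stat}
Suppose that we observe $R$ independent copies of $(X_0,X_T)$, such as replicate populations or unlinked loci with a common history. At each of the two times we take a binomial sample of size $m$, where $m=\infty$ means exact observation.

\begin{theorem}\label{th:rates}
Let $\mu$ be known and satisfy assumption 3. There are $C,c>0$ such that the following hold for large $R$.
\begin{itemize}
\item[i)] Some estimator satisfies $\sup_{h\in\cH}\mathbb{E}\,\ell(\hat h,h)\le C\min(m,\log R)^{-c}$.
\item[ii)] If $d\ge2$, every estimator satisfies $\sup_{h\in\cH}\mathbb{E}\,\ell(\hat h,h)\ge c(\log R)^{-2}$, even for $m=\infty$.
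\item[iii)] Let $T$ be known, and restrict $\cH$ to the span of finitely many given polynomial drifts of bounded variation that are linearly independent in $L^2$. There are $m_0$ and $C'$, depending also on this model, such that for $m\ge m_0$ some estimator has maximal risk at most $C'R^{-1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $k\le m$ be finite. Normalized factorial moments of the counts are unbiased, $[0,1]$-valued estimators of the moments in $D_k$. Let $\hat h$ minimize, up to $R^{-1/2}$, the largest deviation of its moments from their empirical averages. For measurability we minimize over a countable set of histories with dense moment vectors. Then $\mathbb{E}D_k(\hat h,h)\le Ck^2R^{-1/2}$. Claim i) follows from (\ref{eq:stab1}) with $k=\min(m,\lfloor c_2\log R\rfloor)$ and $c_2$ small. In iii) the $\BV$ and $L^2$ norms are equivalent. We minimize within the model and take $k=m_0$ so large that the first term of (\ref{eq:stab2}) is absorbed.

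For ii) we use a dimension count in the spirit of \cite{Ma}. Fix $T=S$ and small constants $\theta_a,\theta_A>0$ with sum $\theta$. Put $K=\lceil2\log R\rceil$ and $J=(K+1)(2K+1)+1$. Consider haploid selection $\eta(t)$ that is constant on each of $J$ equal subintervals of $[0,T/2]$ and vanishes afterwards. The sphere $\|\eta\|_{L^2}=c_3/J$ lies in $\cH$ if $c_3$ is small.

Let $P^\eta$ be the transition operator over $[0,T/2]$. By the Borsuk-Ulam theorem, there is $\eta$ on this sphere such that the $J-1$ numbers $[P^{\eta}w^k]_j$, $k\le K$, $j\le2K$, are the same for $\eta$ and $-\eta$. Lemma \ref{lem:prop} with $r=e$ then gives $\sup|P^\eta f-P^{-\eta}f|\le CKe^{-K}$ for every polynomial $f$ of degree at most $K$ with $|f|\le1$ on $[0,1]$.

The remaining neutral transition from $x$ has the following representation \cite{EG,JS}. Let $M$ be the state at time $T/2$ of a pure death process started at infinity with rates $k(k+\theta-1)/2$. Draw $I\sim\text{Binomial}(M,x)$, and then draw from $\text{Beta}(\theta_a+I,\theta_A+M-I)$. A Chernoff bound with exponent $2K/T$ on the time needed to reach $K$ gives $\Pr(M>K)\le Ce^{-K}$. For $M\le K$, the binomial probabilities are polynomials $f$ as above. The laws of $(X_0,X_T)$ under $\pm\eta$ are thus within $CK^3e^{-K}=o(1/R)$ in total variation. Since the drifts differ by a multiple of $1/J$ in $L^2(0,T/2)$, Le Cam's two-point bound proves ii).
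\end{proof}

Theorem \ref{th:id} also justifies the likelihood approach of \cite{GN} when the selection parameter is an unknown function of time.

\begin{corollary}
Let $T$ and the constants $\theta_a,\theta_A>0$ be known, let $m=\infty$, and let $\mu$ be a law on $(0,1)$ with infinite support. Suppose that the coefficient vector of $\eta$ lies in a compact set $\Theta\subset C^1([0,T];\mathbb{R}^{d-1})$. Then every maximum likelihood estimator over $\Theta$ converges almost surely to the true $\eta$ as $R\to\infty$.
\end{corollary}

\begin{proof}
Let $\alpha$ be the mutation drift, $W(t,x)=\int_0^x\eta(t,\cdot)$ and $\phi=\frac12x(1-x)(\eta^2+\partial_x\eta)+\alpha\eta$. As in Lemma 1 of \cite{GN}, Girsanov's theorem shows that the transition density from $x$ to $x'$, relative to the neutral one, is
\begin{equation}\label{eq:lik}
e^{W(T,x')-W(0,x)}\,\mathbb{E}_{\mathbb{WF}^{T,x,x'}}\Bigl[\exp\Bigl\{-\int_0^T(\phi+\partial_tW)(t,X_t)\,dt\Bigr\}\Bigr],
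\end{equation}
where $\mathbb{WF}^{T,x,x'}$ is the neutral bridge law. Its logarithm is bounded and Lipschitz on $\Theta$, uniformly in $x,x'$. The normalized log-likelihood therefore converges uniformly to its mean, almost surely. By Jensen's inequality and Theorem \ref{th:id}, this continuous limit has the true $\eta$ as its only maximizer. Compactness of $\Theta$ concludes the proof.
\end{proof}

The expectation in (\ref{eq:lik}) has the form estimated without bias in \cite{GN}, with $\phi+\partial_tW$ in place of $\phi$.

\section{Identifiability for the coupled Wright-Fisher diffusion}\label{sec:coupled}
We turn to $L\ge2$ interacting loci, as in \cite{GHK,GN}, and let selection depend on time:
\begin{gather*}
dX^k_t=\bigl[\alpha(X_t^k)+X_t^k(1-X_t^k)\partial_kW(t,X_t)\bigr]dt+\sqrt{X^k_t(1-X^k_t)}\,dB_t^k,\\
W(t,x)=\sum_k\vartheta_k(t)x_k+\sum_{k<l}\vartheta_{kl}(t)x_kx_l .
\end{gather*}
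Here $\alpha(x)=\frac12(\theta_a-\theta x)$ with $\theta=\theta_a+\theta_A$, the $B^k$ are independent, and $\vartheta_{lk}=\vartheta_{kl}$.

\begin{theorem}\label{th:coupled}
Fix $T$ and constants $\theta_a,\theta_A>0$. Let $\vartheta$ and $\tilde\vartheta$ be Lipschitz on $[0,T]$. If the two laws of $X_T$ given $X_0=x$ agree for Lebesgue almost every $x\in[0,1]^L$, then $\vartheta=\tilde\vartheta$.
\end{theorem}

The proof reduces the problem to Proposition \ref{prop:key} by means of high-frequency solutions. The idea goes back to \cite{SU} and to the reduction to directional potentials in \cite{ERT}.

We again use backward time, and write $W(s)$ for $W(T-s,\cdot)$. Let $\cG$ be the neutral generator. It is self-adjoint in $L^2(\pi)$, where $\pi=\text{Beta}(\theta_a,\theta_A)^{\otimes L}$. Put
\[
\Gamma(f,g)=\cG(fg)-f\cG g-g\cG f,\qquad\phi=\cG W+\tfrac12\Gamma(W,W),\qquad V=\partial_sW-\phi .
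\]
The potential $V$ is bounded, and has degree at most $2$ in each variable. By the Girsanov and Feynman-Kac formulas, $P=e^{-W(T)}\mathcal{S}e^{W(0)}$, where $\mathcal{S}$ is the solution operator over $[0,T]$ of
\begin{equation}\label{eq:heat}
\partial_su=(\cG+V)u .
\end{equation}
Solutions are understood in the mild sense in $L^2(\pi)$. If $P=\tilde P$, then
\begin{equation}\label{eq:pair}
\langle e^{-\delta W(T)}u(T),\tilde u(T)\rangle=\langle e^{-\delta W(0)}u(0),\tilde u(0)\rangle
\end{equation}
for every solution $u$ of (\ref{eq:heat}) and every solution $\tilde u$ of $-\partial_s\tilde u=(\cG+\tilde V)\tilde u$.

Let $e_n$, $n\in\mathbb{N}_0^L$, be the products of orthonormal Jacobi polynomials. Then $\cG e_n=-E(n)e_n$, with $E(n)=\frac12\sum_kn_k(n_k+\theta-1)$. Multiplication by $y_k=2x_k-1$ is tridiagonal in $n_k$, with entries tending to $(\frac12,0,\frac12)$ as $n_k\to\infty$, see \cite[Section 4.5]{Sz}. In this limit it acts as multiplication by $\cos\varphi_k$ on Fourier series, and we write $y_k=\cos\varphi_k$ accordingly.

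We follow modes $j\omega+m$ as $j\to\infty$, using
\[
E(j\omega+m)-E(j\omega)=j\,\omega\cdot m+E(m).
\]
Let $K\ge5$ be an integer and let $1_k$ be the $k$th unit vector. We consider three choices of a direction $\omega$ and a set $\cR\subset\omega^\perp$ of shifts.
\begin{itemize}
\item[i)] $\omega_i=K^i$ for all $i$, and $\cR=\{0\}$. We identify $\ell^2(\cR)$ with the scalars.
\item[ii)] As in i) except that $\omega_k=0$, and $\cR=\mathbb{N}_01_k$. We identify $\ell^2(\cR)$ with the $L^2$ space of locus $k$.
\item[iii)] As in i) except that $\omega_l=\omega_k$, and $\cR=\mathbb{Z}(1_k-1_l)$. We identify $\ell^2(\cR)$ with the $L^2$ space of the angle $\varphi=\varphi_k-\varphi_l$.
\end{itemize}
Let $I_j$ send the basis vector $m$ to $e_{j\omega+m}$, or to $0$ if an index is negative. Let $\bar\cG$ be multiplication by $-E(m)$ on $\ell^2(\cR)$. In the three cases it is $0$, the neutral generator of locus $k$, and $\partial_\varphi^2$, respectively.

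For a polynomial $f$, the entries $\langle fe_{j\omega+m},e_{j\omega+m'}\rangle$ converge as $j\to\infty$. Restricted to $m,m'\in\cR$, the limit is multiplication by an average $\bar f$ of $f$ over the angles. The average is over all angles in i), with $\varphi_k$ fixed in ii), and with $\varphi_k-\varphi_l$ fixed in iii).

\begin{lemma}\label{lem:avg}
In each case, let $\bar u$ solve $\partial_s\bar u=(\bar\cG+\bar V)\bar u$ in $\ell^2(\cR)$. Then there are solutions $u^j$ of (\ref{eq:heat}) with
\[
\sup_s\|e^{E(j\omega)s}u^j(s)-I_j\bar u(s)\|\to0 .
\]
In case i), $j\omega$ may be replaced by $j\omega+m$ for any fixed $m\in\mathbb{Z}^L$.
\end{lemma}

\begin{proof}
We first claim that $(\partial_s-\cG-E-V)g=f$ has a solution with $\sup_s\|g\|\le C\int_0^T\|f\|$, uniformly in $E\in\mathbb{R}$. We use a convex time weight, as is classical for backward uniqueness \cite{LP}. After writing $g=e^{\lambda s^2/2}g_1$, the operator without $V$ acts on mode $n$ as $\partial_s+\lambda s+E(n)-E$. We invert it by integrating from the point of $[0,T]$ nearest to the zero of $\lambda s+E(n)-E$. The kernel of this inverse is bounded by $e^{-\lambda(s-\tau)^2/2}$, uniformly in $n$ and $E$. Its norm is thus at most $1$ from $L^1$ to $L^\infty$ in time, and at most $\sqrt{2\pi/\lambda}$ on $L^\infty$. For large $\lambda$, a Neumann series in $V$ proves the claim.

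It remains to find approximate solutions for $E=E(j\omega)$. Let $\bar u_J$ be the restriction of $\bar u$ to $|m|\le J$. As $J\to\infty$, it converges uniformly to $\bar u$, and its residual in the reduced equation tends to $0$ in $L^1$ by dominated convergence. For fixed $J$, uniformly in $s$,
\[
VI_j\bar u_J=I_j\bar V\bar u_J+I_jf+o(1),
\]
where $f$ is bounded and supported on finitely many shifts $m\notin\cR$. Each of these differs from a point of $\cR$ by at most $2$ in every coordinate. Since $K\ge5$, it satisfies $\omega\cdot m\ne0$.

Hence $g_m'+(j\,\omega\cdot m+E(m))g_m=f_m$ has a solution of size $O(1/j)$, obtained by integrating in the stable direction. The residual of $I_j(\bar u_J+g)$ tends to $0$ in $L^1$ as $j\to\infty$ and then $J\to\infty$, and the claim corrects it to an exact solution. In case i), a fixed shift of $j\omega$ changes the gaps only by $O(1)$, so the same argument applies.
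\end{proof}

By time reversal, Lemma \ref{lem:avg} also holds for the equation of $\tilde u$, with the factor $e^{-E(j\omega)s}$.

\medskip\noindent\emph{Proof of Theorem \ref{th:coupled}.}
We first identify $W$ at the endpoints. Let $m\ne0$, and take case i) with $K>\max_i|m_i|$, so that $\omega\cdot m\ne0$. By polynomial approximation, $\langle e^{-\delta W(s)}e_{j\omega},e_{j\omega+m}\rangle$ tends to the $m$th Fourier coefficient $c_m(s)$ of $e^{-\delta W(s)}$ in the angles. Inserting solutions based at $j\omega$ and $j\omega+m$ into (\ref{eq:pair}) gives
\[
e^{(j\omega\cdot m+E(m))T}\bigl(a_Tc_m(T)+o(1)\bigr)=a_0c_m(0)+o(1),
\]
with constants $a_0,a_T\ne0$. Thus $c_m(0)=0$ if $\omega\cdot m<0$, and $c_m(T)=0$ if $\omega\cdot m>0$. Since $c_m=c_{-m}$, both $\delta W(0)$ and $\delta W(T)$ are constant in $x$. They vanish at $x=0$, so they are zero.

Now take case ii) or iii). Passing to the limit in (\ref{eq:pair}) shows that the two reduced equations have the same solution operator over $[0,T]$. Because $\delta W$ vanishes at both endpoints, the same holds for the equations satisfied by $f=e^{-\bar W}\bar u$, namely
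\[
\partial_sf=\bar\cG f+\bar\Gamma(\bar W,f)+vf,\qquad v=\bar\cG\bar W+\tfrac12\bar\Gamma(\bar W,\bar W)-\bar\phi .
\]
Here $\bar\Gamma$ is defined from $\bar\cG$ as $\Gamma$ is from $\cG$. In case ii) put $x=x_k$. In case iii) restrict to even functions and put $x=(1+\cos\varphi)/2$. Then $\bar W$ is affine in $x$, with slope
\begin{equation}\label{eq:slopes}
\vartheta_k+\tfrac12\sum_{l\ne k}\vartheta_{kl}\quad\text{in ii)},\qquad\qquad\tfrac14\vartheta_{kl}\quad\text{in iii)}.
\end{equation}
Also, $v$ has degree at most $2$ in $x$, with coefficients that are fixed polynomials in $\vartheta(s)$. So $|\delta v(s)|\le C|\delta\vartheta(s)|$.

Both equations are of the form (\ref{eq:L}) with $d=2$, in time $s$ for ii) and in time $2s$ for iii). In both, $\delta b=4x(1-x)\partial_x\delta\bar W$. The solution operators agree, so $\varepsilon=0$ in Proposition \ref{prop:key}. We apply it at level $2N$ in case ii) and at level $N$ in case iii), so that the weight is always $e^{-12Ns}$. The slopes (\ref{eq:slopes}) determine $\vartheta$ linearly. Summing over all loci and pairs gives
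\[
\|e^{-12Ns}\delta\vartheta\|_{L^2}\le CN^{-1/2}\|e^{-12Ns}\delta\vartheta\|_{L^2}+Ce^{-12NT-N}.
\]
For large $N$ this implies $\|\delta\vartheta\|_{L^2}\le Ce^{-N}$, and hence $\vartheta=\tilde\vartheta$. \qed

\section{Conclusion}\label{sec:conc}
We have shown that one transition law of the scalar Wright-Fisher diffusion determines its whole history, among drifts that are polynomial in the frequency and of bounded variation in time. The information is carried by genetic drift, and it is lost in the deterministic and branching approximations. It is also expensive to extract: without a finite-dimensional model, the worst-case error decays only as a power of the logarithm of the number of replicates.

Several questions remain open. The exponents in Theorem \ref{th:rates} i) and ii) do not match. For several loci we have proved uniqueness only, for Lipschitz histories with known duration and mutation rates. We also do not know whether Theorem \ref{th:id} extends to non-polynomial frequency dependence or to more than two alleles.

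\end{document}
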